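# On the Regressors That Admit Robust Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without persistent excitation (PE), a small noise can drive the estimate of an adaptive law to infinity. This paper determines when that can be prevented with no known bound on the parameter or the noise. The setting is the static error model with a bounded, uniformly piecewise continuous, noise-free regressor. We prove that some law, possibly tailored to the regressor, is robust to bounded noise and retains the $L_2$ properties of the gradient law if and only if the vanishing part of the regressor is a slowly modulated copy of the remaining part, up to an $L_2$ remainder. Three further results concern regressors whose non-PE components vanish. The gradient law is robust exactly under the $L_1$ version of the condition. One finite-dimensional law, using no prior knowledge, retains the $L_2$ properties and is robust exactly under the $L_2$ version. Finally, if only asymptotic regulation is required, a family of such regressors admits a common robust law if and only if the degree of PE can be identified in the limit on that family. The same criterion governs adaptive load balancing with a smooth strongly convex cost, and it fails for the class as a whole.

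## I. Introduction

A regressor $w(t)\in\mathbb R^q$ ties an unknown constant parameter $\psi\in\mathbb R^q$ to a measurement
$$y=w^\top\psi+n, \tag{1}$$
where $n$ is an unknown bounded noise. An adaptive law produces an estimate $\hat\psi(t)$ with the aim of regulating the error $e:=w^\top(\hat\psi-\psi)$. The standard choice is the gradient law
$$\dot{\hat\psi}=-\Gamma w\,(w^\top\hat\psi-y),\qquad \Gamma\succ0. \tag{2}$$
If $n\in L_2$, it gives $e,\dot{\hat\psi}\in L_2$, the properties on which certainty equivalence designs rest [2]. If $n$ is only bounded, its estimate may drift to infinity.

Drift is excluded when $w$ is *persistently exciting* (PE), meaning that $\int_t^{t+T_{\rm pe}}ww^\top d\tau\succeq\beta_{\rm pe}T_{\rm pe}I$ for some $\beta_{\rm pe},T_{\rm pe}>0$ and all $t\ge0$. We ask when regulation and robustness are compatible without PE, placing no restriction on the form of the law.

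**Definition 1.** An *adaptive law* is a deterministic map assigning to $w$ and each bounded measurable $y$ a locally absolutely continuous $\hat\psi$, whose values on $[0,t]$ depend only on $(w,y)$ on $[0,t)$. For a given $w$, we say the law:

a) is *robust* if $\hat\psi$ is bounded for every $\psi$ and every bounded $n$;

b) achieves *$L_2$ regulation* if $e,\dot{\hat\psi}\in L_2$ for every $\psi$ and every bounded $n\in L_2$;

c) achieves *asymptotic regulation* if $\int_t^{t+1}(|e|+\|\dot{\hat\psi}\|)\,d\tau\to0$ for every $\psi$ and every bounded $n$ of compact support.

Note that b) implies c).

Each classical remedy for drift has a price. Leakage gives up exact regulation, a dead zone needs a noise bound, and projection and switching leakage need a parameter bound [2, Ch. 8], [3]. The work [4] traced drift to decaying excitation and partitioned the parameter space by type of excitation. Lower bounds on error bursts for a wide class of algorithms were obtained in [5].

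The $\mu$-modification [6], [7] and the identifier in [8] dispense with parameter and noise bounds, but they rely on information about the excitation or on an excitation threshold. In the recent design [7], which also minimizes a quadratic steady-state cost, the threshold must lie below the actual level of excitation. To our knowledge, it has not been determined which regressors admit a robust law with $L_2$ regulation, or whether prior knowledge of the excitation is necessary.

Our starting point is the theory of regular regressors of Mejia Uzeda and Broucke [1]. Throughout, **regressors are bounded and uniformly piecewise continuous**. The latter means that $w$ is the sum of a uniformly continuous function and a right-continuous step function whose jump times are uniformly separated. Where stated, we also impose the following condition from [1].

**Assumption 1.** For each $\alpha\in\mathbb R^q$, either $\alpha^\top w$ is PE or $\alpha^\top w\to0$.

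**Proposition 1** ([1, Secs. III and IV]). *Under Assumption 1, the vectors $\alpha$ with $\alpha^\top w$ not PE form a subspace $\mathcal W^\perp$. In orthonormal coordinates adapted to $\mathcal W\oplus\mathcal W^\perp$, we have $w=(w_1,w_2)$ with $w_1$ PE and $w_2\to0$.*

Here $\mathcal W$ is the *PE subspace* and $q_{\rm pe}:=\dim\mathcal W$ is the *degree of PE*. On this basis [1] poses the problems of robust regulation regardless of excitation, adaptive load balancing, and prior knowledge retention.

We give exact solvability conditions for these problems.

- Section II introduces a refinement of Proposition 1 called $L_p$-regularity.
- Section III proves the main result, which does not need Assumption 1. A robust law with $L_2$ regulation exists for a given regressor if and only if that regressor is $L_2$-regular.
- Section IV shows that, under Assumption 1, the gradient law is robust if and only if the regressor is $L_1$-regular.
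- Section V constructs one law that succeeds on every $L_2$-regular regressor satisfying Assumption 1.
- Section VI shows that, on any family satisfying Assumption 1, robust asymptotic regulation and load balancing with a smooth strongly convex cost are each equivalent to identifying the degree of PE.

## II. $L_p$-Regularity of Regressors

### A. Preliminaries

We write $c$ for constants that do not depend on time and may change between lines. Let ${\rm sat}_R(v)$ be the point nearest to $v$ in the closed ball of radius $R$ about the origin, and let ${\rm dz}_R(v):=v-{\rm sat}_R(v)$. Then
$$(v-u)^\top{\rm dz}_R(v)\ge\|{\rm dz}_R(v)\|^2\quad\text{whenever }\|u\|\le R. \tag{3}$$

We use two standard facts.

**(F1)** If $\limsup|\alpha^\top w|>b$, then $\{t:|\alpha^\top w(t)|>b\}$ has infinite measure. Indeed, by uniform piecewise continuity, this set contains arbitrarily late intervals of one fixed length.

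**(F2)** Suppose $A(t)\succeq0$ is bounded and piecewise continuous, and $\int_t^{t+T}A\,d\tau\succeq\beta I$ for some $\beta,T>0$ and all $t$. Then $\dot z=-Az$ is uniformly exponentially stable (UES) [9]. A UES system remains UES when a bounded vanishing matrix is added to it. Under an additive input in $L_\infty$ or $L_2$, its state lies in the same space.

### B. The Vanishing Subspace

Every regressor has a *vanishing subspace*
$$\mathcal N:=\{\alpha\in\mathbb R^q:\alpha^\top w\to0\}.$$
Put $m:=\dim\mathcal N$ and $k:=q-m$. Choose orthonormal coordinates in which $\mathcal N$ is spanned by the columns $u_1,\dots,u_m$ of $U:=\begin{bmatrix}0\\ I_m\end{bmatrix}$. Then $w=(w_1,w_2)\in\mathbb R^k\times\mathbb R^m$ with $w_2\to0$. Other vectors and matrices are partitioned in the same way, and empty blocks are ignored. Under Assumption 1 we have $\mathcal N=\mathcal W^\perp$ and $k=q_{\rm pe}$.

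Robustness will turn out to depend on the part of $w_2$ that cannot be explained locally by $w_1$.

**Definition 2.** Let $p\in\{1,2\}$. We say $w$ is *$L_p$-regular* if
$$w_2=\Lambda w_1+d,\qquad \Lambda\to0,\quad\dot\Lambda\in L_p,\quad d\in L_p \tag{4}$$
for some locally absolutely continuous $\Lambda(t)\in\mathbb R^{m\times k}$.

It suffices to verify (4) for large $t$. The next lemma says that (4) holds when $\mathcal N$ can be approximated by slowly moving subspaces that are nearly orthogonal to $w$.

**Lemma 1.** *A regressor is $L_p$-regular if and only if for every $\epsilon>0$ there is a locally absolutely continuous $X(t)\in\mathbb R^{q\times m}$ such that*
$$\limsup_{t\to\infty}\|X-U\|\le\epsilon,\qquad\dot X\in L_p,\qquad X^\top w\in L_p. \tag{5}$$

*Proof.* ($\Longrightarrow$) Take $X=\begin{bmatrix}-\Lambda^\top\\ I\end{bmatrix}$, so that $X^\top w=d$.

($\Longleftarrow$) For each $j\ge1$, take $X$ satisfying (5) with $\epsilon<2^{-j}$. For large $t$ define
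$$\Lambda_j:=-(X_1X_2^{-1})^\top,\qquad d_j:=w_2-\Lambda_jw_1=X_2^{-\top}X^\top w.$$
We can choose times $\tau_j$, with $\tau_{j+1}\ge\tau_j+1$, such that $\|\Lambda_j\|\le2^{1-j}$ on $[\tau_j,\infty)$ and
$$\int_{\tau_j}^\infty\big(\|\dot\Lambda_j\|^p+\|d_j\|^p\big)\,dt\le2^{-j}.$$

On $[\tau_{j+1},\tau_{j+2}]$ set $\Lambda:=(1-s)\Lambda_j+s\Lambda_{j+1}$, where $s$ rises linearly from $0$ to $1$. Then $d=(1-s)d_j+sd_{j+1}$ and $\int\dot s^{\,p}dt\le1$. The integral of $\|\dot\Lambda\|^p+\|d\|^p$ over this interval is therefore at most $c\,2^{-j}$. Summing over $j$ gives (4). ∎

In (5), $U$ may be replaced by any basis matrix of $\mathcal N$. It follows that $L_p$-regularity is invariant under invertible linear maps of $w$.

### C. An Integral Test

Under Assumption 1, Definition 2 reduces to a regression on a moving window.

**Proposition 2.** *Suppose $w$ satisfies Assumption 1, and let $T$ be a PE window length for $w_1$. Then $w$ is $L_p$-regular if and only if*
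$$r_p(t):=\min_{A\in\mathbb R^{m\times k}}\int_t^{t+2T}\|w_2-Aw_1\|^p\,d\tau$$
*is integrable on $[0,\infty)$.*

*Proof.* ($\Longrightarrow$) Choosing $A=\Lambda(t)$ gives $r_p(t)\le c\int_t^{t+2T}(\|d\|^p+\|\dot\Lambda\|^p)\,d\tau$, which is integrable.

($\Longleftarrow$) Since $w_1$ is bounded and PE, every constant matrix $A$ satisfies
$$\|A\|^p\le c\int_t^{t+T}\|Aw_1\|^p\,d\tau. \tag{6}$$
By Fubini's theorem there is $t_0$ such that $\sum_i r_p(t_i)<\infty$, where $t_i:=t_0+iT$. Let $A_i$ attain $r_p(t_i)$. Applying (6) on the overlap $[t_{i+1},t_{i+2}]$ of consecutive windows gives
$$\|A_{i+1}-A_i\|^p\le c\,\big(r_p(t_i)+r_p(t_{i+1})\big).$$
Also $A_i\to0$, by (6) and $w_2\to0$. Interpolating linearly from $A_i$ to $A_{i+1}$ on each overlap yields a $\Lambda$ satisfying (4). ∎

For example, let $a>0$ and consider
$$w(t)=\big(1,\ (1+t)^{-a}\sin t\big). \tag{7}$$
Here $r_p(t)$ is of exact order $t^{-ap}$, so $w$ is $L_p$-regular if and only if $ap>1$. In contrast, $(1,(1+t)^{-a})$ satisfies (4) with $d=0$ for every $a>0$.

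## III. Solvability of the Robust Adaptive Control Problem

### A. A Locking Lemma

Robustness, as defined, provides no bound that is uniform in the noise. We first show that such a bound appears after a suitable finite history. The argument is a gliding hump construction, analogous to the locking sequences of inductive inference [10].

Given $D\subseteq\mathbb R^q$ with $0\in D$, a *test signal* is a function $\vartheta:[0,\infty)\to D$ that is constant on $[i,i+1)$ for each integer $i\ge0$.

**Lemma 2.** *Fix $w$, $\psi$, $\delta>0$, and a law whose estimate is bounded for every vanishing noise with $|n|\le\delta$. Then there is $M>0$ with the following property. For every $v\in D$ with $\limsup|w^\top v|<1/M$, there is a test signal $\vartheta$, eventually equal to $v$, for which $y=w^\top(\psi+\vartheta)$ gives $\limsup\|\hat\psi-\psi\|\le M$.*

*Proof.* We claim there are an integer $t_\circ\ge0$, a test signal $\vartheta_\circ$, and $M>0$ such that the following holds. Whenever a test signal $\vartheta$ equals $\vartheta_\circ$ on $[0,t_\circ)$ and satisfies $|w^\top\vartheta|\le1/M$ on $[t_\circ,\infty)$, the noise $n=w^\top\vartheta$ gives $\|\hat\psi-\psi\|\le M$ on $[t_\circ,\infty)$.

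Suppose not. Start with $t_0=0$ and $\vartheta_0=0$. The failure of the claim for $(t_{j-1},\vartheta_{j-1},j/\delta)$ provides a test signal $\vartheta_j$ that equals $\vartheta_{j-1}$ before $t_{j-1}$ and satisfies $|w^\top\vartheta_j|\le\delta/j$ from then on. It also gives $\|\hat\psi(s_j)-\psi\|>j/\delta$ at some time $s_j\ge t_{j-1}$. Choose an integer $t_j>s_j$ and continue.

Let $\vartheta$ equal $\vartheta_j$ on $[0,t_j)$ for every $j$. Then $n=w^\top\vartheta$ vanishes and $|n|\le\delta$. By causality its estimate is unbounded. This contradiction proves the claim.

Now take $\vartheta$ equal to $\vartheta_\circ$ before $t_\circ$, then to $0$, and then to $v$ from a sufficiently late integer time. The claim applies to this signal. ∎

The measurement in Lemma 2 can also be read as coming from the parameter $\psi+v$ with a noise of compact support. A regulating law must therefore regulate for $\psi+v$, while its estimate stays near $\psi$.

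### B. The Main Result

**Theorem 1.** *For any regressor $w$, the following are equivalent:*

*a) some adaptive law, which may be designed for $w$, is robust and achieves $L_2$ regulation;*

*b) $w$ is $L_2$-regular.*

*If b) fails, then for every law achieving $L_2$ regulation, every $\psi$, and every $\delta>0$, there is a noise with $|n|\le\delta$ and $n\to0$ for which $\hat\psi$ is unbounded.*

*Proof.* ($\Longrightarrow$) We prove the contrapositive of the last statement, which includes this implication. Suppose a law achieves $L_2$ regulation and satisfies the hypothesis of Lemma 2 for some $\psi$ and $\delta$.

Apply the lemma with $D=\mathbb R^q$ and $v=ju_i$, where $j>0$ is arbitrary. This is allowed because $w^\top u_i\to0$. Let $\hat\psi^{(i)}$ be the resulting estimate, and let $X$ have the columns
$$\tfrac1j\big(\psi+ju_i-\hat\psi^{(i)}\big),\qquad i=1,\dots,m.$$
By $L_2$ regulation for the parameters $\psi+ju_i$, we have $\dot X\in L_2$ and $X^\top w\in L_2$. Moreover, $\limsup\|X-U\|\le M\sqrt m/j$, and $M$ does not depend on $j$. Lemma 1 gives b).

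($\Longleftarrow$) Let $\Lambda$ and $d$ satisfy (4) with $p=2$. By the definition of $\mathcal N$, the map $\alpha\mapsto\limsup|\alpha^\top w_1|$ is a norm on $\mathbb R^k$. Hence it is at least $\beta\|\alpha\|$ for some $\beta>0$. Define the nondecreasing radii
$$R_1(t):=1+\beta^{-1}\operatorname*{ess\,sup}_{[0,t]}|y|,\qquad R_2(t):=\Big(\exp(-t)+\sup_{\tau\ge t}\big(\|\Lambda(\tau)\|+\|w_2(\tau)\|\big)\Big)^{-1}.$$
Then $R_1$ is bounded and $R_2\to\infty$. With $\theta(0)=0$, consider the law
$$\dot\theta_i=-w_i(w^\top\theta-y)-{\rm dz}_{R_i}(\theta_i)\quad(i=1,2),\qquad\hat\psi:=(\theta_1+\Lambda^\top\theta_2,\ 0).$$

First we show robustness. We have
$$\dot\theta=-(I+ww^\top)\theta+wy+\big({\rm sat}_{R_1}(\theta_1),\,{\rm sat}_{R_2}(\theta_2)\big),$$
so $\|\theta(t)\|\le c+R_2(t)$. By the choice of $R_2$, both $\Lambda^\top\theta_2$ and $w_2^\top\theta_2$ are bounded. Consequently
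$$\dot\theta_1=-(I+w_1w_1^\top)\theta_1+w_1(y-w_2^\top\theta_2)+{\rm sat}_{R_1}(\theta_1)$$
is a UES system with a bounded input. Thus $\theta_1$ and $\hat\psi$ are bounded.

Next let $n\in L_2$. By (F1),
$$\|y\|_\infty\ge\limsup|w^\top\psi|\ge\beta\|\psi_1\|,$$
since otherwise $|n|$ would exceed a positive constant on a set of infinite measure. Hence $R_i\ge\|\psi_i\|$ for $i=1,2$ and all large $t$. With $\bar e:=w^\top(\theta-\psi)$, inequality (3) then gives
$$\frac{d}{dt}\|\theta-\psi\|^2\le-\bar e^2+n^2-2\sum_{i=1}^2\|{\rm dz}_{R_i}(\theta_i)\|^2.$$
So $\theta$ is bounded and $\bar e,\dot\theta\in L_2$. Finally, $e=\bar e-d^\top\theta_2\in L_2$ and $\dot{\hat\psi}_1=\dot\theta_1+\Lambda^\top\dot\theta_2+\dot\Lambda^\top\theta_2\in L_2$. ∎

**Remark 1.** The proof of necessity uses regulation only for noise of compact support. It therefore covers any law given by a differential equation whose noise-free $L_2$ properties hold from every initial time and state.

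### C. Known Parameter Bounds

If a bound on $\psi$ is known, projection keeps the estimate bounded for every regressor. The obstruction then takes another form: the effect of the noise does not shrink with its amplitude.

**Proposition 3.** *Suppose $w$ is not $L_2$-regular. Suppose a law achieves $L_2$ regulation for all parameters in a closed ball of radius $\rho>0$ about $\psi$, and let $\hat\psi_\circ$ be its estimate for $y=w^\top\psi$. Then there is $\epsilon>0$ such that, for every $\delta>0$, some vanishing noise with $|n|\le\delta$ gives $\limsup\|\hat\psi-\hat\psi_\circ\|>\epsilon$.*

*Proof.* Suppose not, and fix any $\epsilon>0$. The noise $\rho\,w^\top u_i$, switched on sufficiently late, gives an estimate $\hat\psi^{(i)}$ with $\limsup\|\hat\psi^{(i)}-\hat\psi_\circ\|\le\epsilon$. Let $X$ have the columns $u_i+(\hat\psi_\circ-\hat\psi^{(i)})/\rho$.

Regulation for $\psi$ and for $\psi+\rho u_i$ gives $\dot X,X^\top w\in L_2$. Also $\limsup\|X-U\|\le\epsilon\sqrt m/\rho$. By Lemma 1, $w$ is $L_2$-regular, a contradiction. ∎

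## IV. Robustness of the Gradient Law

The same geometric condition, with a different exponent, decides whether (2) needs to be modified at all.

**Theorem 2.** *Let $\Gamma\succ0$. If the gradient law is robust for $w$, then $w$ is $L_1$-regular. Under Assumption 1 the converse also holds.*

*Proof.* Replacing $w$ by $\Gamma^{1/2}w$ and $\psi$ by $\Gamma^{-1/2}\psi$, we may take $\Gamma=I$. Then $x:=\hat\psi-\psi$ satisfies $\dot x=-ww^\top x+wn$. The transition matrix obeys $\|\Phi(t,\tau)\|\le1$ for $t\ge\tau$.

($\Longrightarrow$) Robustness and the uniform boundedness principle give
$$K:=\sup_t\int_0^t\|\Phi(t,\tau)w(\tau)\|\,d\tau<\infty.$$
On $[0,t]$, the matrix $X^t(\tau):=\Phi(t,\tau)^\top U$ solves $\dot X=ww^\top X$ and satisfies $\int_0^t\|w^\top X^t\|\,d\tau\le K$. Its lower block solves $\dot X_2=w_2w^\top X$ and equals $I$ at time $t$. Therefore
$$\|X_2^t(\tau)-I\|\le K\sup_{s\ge\tau}\|w_2(s)\|.$$

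Choose times $t\to\infty$ along which $X^t(0)$ converges. The solutions then converge locally uniformly to a solution $X$ on $[0,\infty)$ with $X^\top w\in L_1$ and $X_2\to I$. Hence $\dot X\in L_1$, and $X$ has a limit $X_\infty$ of rank $m$.

The signal $X_\infty^\top w=X^\top w+(X_\infty-X)^\top w$ is the sum of an $L_1$ signal and a vanishing one. By (F1) it vanishes. Thus $X_\infty$ is a basis matrix of $\mathcal N$, and Lemma 1 applies.

($\Longleftarrow$) Let (4) hold with $p=1$. Define $\xi:=x_1+\Lambda^\top x_2$ and $\eta:=x_2-\Lambda x_1$. Then $\|x\|^2\le\|\xi\|^2+\|\eta\|^2$, and
$$\begin{aligned}
\dot\xi&=-(w_1+\Lambda^\top w_2)(w_1^\top\xi+d^\top x_2-n)+\dot\Lambda^\top x_2,\\
\dot\eta&=-d\,(w^\top x-n)-\dot\Lambda x_1.
\end{aligned}$$
The matrix $-(w_1+\Lambda^\top w_2)w_1^\top$ defines a UES system by (F2). For bounded $n$, variation of constants gives
$$\|x(t)\|\le c+c\int_0^t\big(\|d\|+\|\dot\Lambda\|\big)\|x\|\,d\tau.$$
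By Gronwall's inequality, $x$ is bounded. ∎

The regressor (7) thus has three regimes. For $a>1$, the gradient law is robust. For $\frac12<a\le1$, it can drift, but a robust law with $L_2$ regulation exists. For $0<a\le\frac12$, every law with $L_2$ regulation can be made to drift.

## V. A Law Without Prior Knowledge

The law in Theorem 1 is built from the regressor. Under Assumption 1 this dependence can be removed entirely.

### A. A Self-Tuning Subspace Estimator

Let $\chi(s):=\min\{1,\max\{0,2-s\}\}$, applied to symmetric matrices through their eigenvalues. For any $\Sigma(0)\succeq0$ and $\kappa(0)>0$, define
$$\dot\Sigma=-\Sigma+ww^\top,\qquad\dot\kappa={\rm tr}\big(\Sigma\,\chi(\kappa\Sigma/2)\big),\qquad Q:=\chi(\kappa\Sigma). \tag{8}$$
The right-hand sides are locally Lipschitz. Since $\Sigma$ is bounded and $0\le\dot\kappa\le{\rm tr}\,\Sigma$, solutions are global.

Thresholding the filter $\Sigma$ is the subspace estimation method used in [7]. The new element is the equation for $\kappa$, which lowers the threshold at a rate determined by the excitation being discarded.

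Let $\Pi$ be the orthogonal projection on $\mathcal N$. Under Assumption 1, the block $\Sigma_{11}$ is eventually at least $bI$ for some $b>0$, and the other blocks of $\Sigma$ vanish. This gives the following property.

**(S)** The $k$ largest eigenvalues of $\Sigma$ are eventually at least $b$. The other $m$ tend to zero, and their spectral projection tends to $\Pi$.

**Lemma 3.** *Consider (8).*

*a) Suppose $\kappa$ is bounded. Then, from some time on, $Q$ is an orthogonal projection, $Qw,\dot Q\in L_2$, and $\dot z=-(ww^\top+Q)z$ is UES.*

*b) If $w$ satisfies Assumption 1 and is $L_2$-regular, then $\kappa$ is bounded and $Q\to\Pi$.*

*Proof.* a) The nondecreasing function $\kappa$ has a finite limit $\kappa_\infty$. Its derivative is uniformly continuous, so $\dot\kappa\to0$ by Barbalat's lemma.

Every eigenvalue $\lambda$ of $\Sigma$ with $\kappa\lambda\le2$ satisfies $\lambda\le\dot\kappa$. Hence the spectrum of $\kappa\Sigma$ eventually avoids $(1,2]$. From then on, $Q$ is the spectral projection for the eigenvalues $\lambda\le1/\kappa$. These are separated from the rest by at least $1/\kappa_\infty$. Moreover, $s:={\rm tr}(Q\Sigma)\le\dot\kappa$, so $s\in L_1$ and $s\to0$.

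With respect to ${\rm Im}\,Q\oplus{\rm Ker}\,Q$, the matrix $\dot Q$ is block off-diagonal and $\Sigma$ is block diagonal. Therefore $\dot s=-s+\|Qw\|^2$, which gives $Qw\in L_2$.

Let $u\in{\rm Ker}\,Q$ and $v\in{\rm Im}\,Q$ be unit eigenvectors of $\Sigma$ at a given time, with eigenvalues $\lambda_u$ and $\lambda_v$. Differentiating $Q\Sigma=\Sigma Q$ yields
$$(\lambda_v-\lambda_u)\,u^\top\dot Qv=(u^\top w)(w^\top v).$$
Thus $\|\dot Q\|\le c\|Qw\|$ almost everywhere, and $\dot Q\in L_2$.

Finally, $\Sigma+Q\succeq b'I$ with $b':=\min\{1,2/\kappa_\infty\}$. Since $ww^\top=\dot\Sigma+\Sigma$,
$$\int_t^{t+T}(ww^\top+Q)\,d\tau\succeq\big(b'T-\sup\|\Sigma\|\big)I.$$
Take $T$ large and apply (F2).

b) Let $X:=\begin{bmatrix}-\Lambda^\top\\ I\end{bmatrix}$, so that $X^\top X\succeq I$. By the Courant–Fischer theorem, each of the $m$ smallest eigenvalues of $\Sigma(t)$ is at most
$$\|X(t)^\top\Sigma(t)X(t)\|\le c\exp(-t)+c\int_0^t\exp(\tau-t)\big(\|d(\tau)\|^2+\|\Lambda(t)-\Lambda(\tau)\|^2\big)\,d\tau.$$
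Since $\|\Lambda(t)-\Lambda(\tau)\|^2\le(t-\tau)\int_\tau^t\|\dot\Lambda\|^2$, Fubini's theorem shows that this bound is integrable in $t$.

If $\kappa$ were unbounded, then eventually $\kappa b\ge4$. By (S), only the $m$ smallest eigenvalues would then contribute to $\dot\kappa$. This would give $\dot\kappa\in L_1$, a contradiction.

So a) applies. The eigenvalues selected by $Q$ tend to zero, and the others exceed $2/\kappa_\infty$. Now (S) gives $Q\to\Pi$. ∎

### B. The Adaptive Law

As in the $\mu$-modification [6], we alter the gradient law only along the estimated non-PE subspace:
$$\dot{\hat\psi}=-w(w^\top\hat\psi-y)-Qf. \tag{9}$$

We consider two choices of $f$. The first is $f={\rm dz}_\kappa(Q\hat\psi)$. This is a switching leakage whose radius may grow, in the spirit of expanding truncations [11].

The second is $f=\nabla J(\hat\psi)$, where $J$ is a fixed $C^2$ cost satisfying $c_1I\preceq\nabla^2J\preceq c_2I$ with $c_1>0$. Let
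$$\psi^\star:=\arg\min\{J(\theta):\theta\in\psi+\mathcal W^\perp\}.$$
Convergence to $\psi^\star$ is the adaptive load balancing problem of [1]. Prior knowledge retention is the case $J(\theta)=\|\theta-\psi_\circ\|^2$, with $\psi_\circ$ a nominal value.

**Lemma 4.** *Suppose $w$ satisfies Assumption 1, and let $Q(t)$ be any bounded measurable matrix with $Q\to\Pi$. Then (9) with $f=\nabla J(\hat\psi)$ is robust, achieves asymptotic regulation, and satisfies*
$$\limsup\|\hat\psi-\psi^\star\|\le C\limsup|n|, \tag{10}$$
*where $C$ depends only on $w$ and $J$.*

*Proof.* Let $z:=\hat\psi-\psi^\star$. Write $\nabla J(\hat\psi)=\nabla J(\psi^\star)+H(t)z$ with $c_1I\preceq H\preceq c_2I$. Since $\psi-\psi^\star\in\mathcal N$ and $\Pi\nabla J(\psi^\star)=0$,
$$\dot z=-(ww^\top+QH)z+wn+o(1).$$
The matrix $ww^\top+QH$ differs by a vanishing term from
$$A:=\begin{bmatrix}w_1w_1^\top&0\\ H_{21}&H_{22}\end{bmatrix}.$$
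The cascade $\dot z=-Az$ is UES, with constants depending only on $w$, $c_1$, and $c_2$. From some time on, the vanishing term reduces its decay rate by at most one half. This proves (10) and robustness.

If $n$ has compact support, then $\hat\psi\to\psi^\star$. Hence $e\to0$ and $\dot{\hat\psi}\to0$. ∎

**Theorem 3.** *Consider (8) and (9).*

*a) With $f={\rm dz}_\kappa(Q\hat\psi)$, the law achieves $L_2$ regulation for every regressor. It is robust whenever $\kappa$ is bounded, and whenever (2) with $\Gamma=I$ is robust.*

*b) Suppose $w$ satisfies Assumption 1 and is $L_2$-regular. With either choice of $f$, the law achieves $L_2$ regulation, and all of its states are bounded under bounded noise. With $f=\nabla J(\hat\psi)$, it also satisfies (10).*

*Proof.* Let $x:=\hat\psi-\psi$.

a) First suppose $\kappa\to\infty$. Since $\|Q\|\le1$, once $\kappa\ge\|\psi\|$ inequality (3) gives
$$\frac{d}{dt}\|x\|^2\le-e^2+n^2-2\|f\|^2.$$
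This proves $L_2$ regulation.

If the gradient estimate $\theta$ for the same $y$ is bounded, then eventually $\kappa\ge\sup\|\theta\|$. From then on, (3) shows that $\|\hat\psi-\theta\|$ is nonincreasing. So $\hat\psi$ is bounded.

Now suppose $\kappa$ is bounded, and restrict attention to times at which Lemma 3a) holds. Then
$$\dot{\hat\psi}=-(ww^\top+Q)\hat\psi+wy+{\rm sat}_\kappa(Q\hat\psi),$$
so the law is robust.

Let $n\in L_2$ be bounded and put $z:=(I-Q)x$. Using $Qz=0$ and $e=w^\top z+(Qw)^\top x$, we obtain
$$\dot z=-(ww^\top+Q)z+w\big(n-(Qw)^\top x\big)+Qw\,(e-n)-\dot Qx. \tag{11}$$
The input terms are in $L_2$ because $x$ is bounded. Hence $z,e\in L_2$.

Since $\|f\|=\max\{0,\|Q\hat\psi\|-\kappa\}$ and $\dot\kappa\ge0$,
$$\frac12\frac{d}{dt}\|f\|^2\le-\|f\|^2+\|f\|\,\big\|\dot Q\hat\psi-Qw\,(e-n)\big\|.$$
The last norm is in $L_2$. Therefore $f\in L_2$ and $\dot{\hat\psi}\in L_2$.

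b) By Lemma 3b), $\kappa$ is bounded and $Q\to\Pi$. Part a) covers the first choice of $f$. For the second, Lemma 4 gives boundedness and (10).

Equation (11) does not involve $f$, so $n\in L_2$ again implies $e\in L_2$. For $g:=Q\nabla J(\hat\psi)$, we have $Qg=g$ and thus
$$\frac12\frac{d}{dt}\|g\|^2\le-c_1\|g\|^2+\|g\|\big(\|\dot Q\nabla J(\hat\psi)\|+c_2\|w(e-n)\|\big).$$
Hence $g\in L_2$ and $\dot{\hat\psi}\in L_2$. ∎

By Theorem 1, among regressors satisfying Assumption 1, this one law combines robustness with $L_2$ regulation whenever any law does. That includes laws designed with complete knowledge of the regressor.

### C. The Role of Assumption 1

Assumption 1 was introduced in [1] to exclude excitation that returns after ever longer pauses. The next result shows that it cannot simply be dropped from Theorem 3b). Note that every non-vanishing scalar regressor is $L_2$-regular, since $m=0$.

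**Proposition 4.** *No single law is robust and achieves asymptotic regulation for all non-vanishing scalar regressors.*

*Proof.* Suppose a law achieves asymptotic regulation for all of them. We construct $(w,y)$ in stages. Stage $j$ begins with $(w,y)=(1,0)$ for one time unit and continues with $(w,y)=(j^{-2},j^{-1})$.

If this stage lasted forever, the data would come from a non-vanishing regressor, the parameter $j$, and a noise of compact support. So $\hat\psi$ exceeds $j-1$ at some time during the stage. End the stage at a later integer time.

The resulting regressor does not vanish and $y$ is bounded. By causality, $\hat\psi$ is unbounded. ∎

## VI. The Necessity of Subspace Estimation

We now ask only for asymptotic regulation. For a single regressor satisfying Assumption 1, Lemma 4 with $Q=\Pi$ solves the problem. The remaining question is which families of regressors can share one law.

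**Definition 3.** The degree of PE is *identifiable* on a family $\mathcal F$ if there is a rule assigning an integer to each record $w|_{[0,i)}$, $i=1,2,\dots$, such that, for every $w\in\mathcal F$, this integer equals $q_{\rm pe}$ for all large $i$.

The rule need not be computable, and it need not announce when it has converged.

**Theorem 4.** *Let $\mathcal F$ be any family of regressors in $\mathbb R^q$ satisfying Assumption 1, and let $J$ be as in Section V-B. The following are equivalent:*

*a) one law is robust and achieves asymptotic regulation for all $w\in\mathcal F$;*

*b) one law gives $\hat\psi\to\psi^\star$ for all $w\in\mathcal F$ and all $\psi$ when $n=0$;*

*c) the degree of PE is identifiable on $\mathcal F$.*

*In that case $\Pi$ can be recovered causally in the limit, and one law achieves a), b), and (10) together.*

*Proof.* Let $\Sigma$ be the filter in (8), with $\Sigma(0)=0$.

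Suppose c) holds, with outputs $\hat q_i$ that we may take in $\{0,\dots,q\}$. Set $Q=0$ on $[0,1)$. On $[i,i+1)$, let $Q$ project orthogonally on eigenvectors for the $q-\hat q_i$ smallest eigenvalues of $\Sigma(i)$, with ties broken by a fixed rule. Then $Q\to\Pi$ by (S). Lemma 4 gives a), b), and (10).

Conversely, fix a law satisfying a) or b). We construct an identifier by running this law on artificial measurements.

*Step 1: experiments.* An *experiment* is a test signal $\vartheta$, with values in $\mathbb Q^q$ in the original coordinates, that is eventually equal to a constant $v$. In case b), we admit only constant test signals. There are countably many experiments. The *residual* of an experiment is $x:=v-\hat\psi$, where $\hat\psi$ is the response to $y=w^\top\vartheta$.

Every residual satisfies $x_1\to0$. In case b), this follows from $\psi^\star\in v+\mathcal W^\perp$. In case a), $x$ is bounded, and asymptotic regulation gives
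$$\int_t^{t+T_{\rm pe}}|w(\tau)^\top x(t)|\,d\tau\le\int_t^{t+T_{\rm pe}}\big(|e|+c\|\dot{\hat\psi}\|\big)\,d\tau\to0.$$
Since $w_2\to0$, inequality (6) with $p=1$ yields $x_1\to0$.

*Step 2: certificates.* A *certificate* consists of a degree $\ell\in\{0,\dots,q\}$, an integer $N\ge1$, and $q-\ell$ experiments. Let $X$ be the matrix whose columns are their residuals. The certificate is *valid* for $w$ if, for all $t\ge N$:

(i) at least $\ell$ eigenvalues of $\Sigma(t)$ are at least $1/N$;

(ii) $X(t)^\top X(t)\succeq I$.

A valid certificate has $\ell=q_{\rm pe}$. Indeed, (i) and (S) give $\ell\le k$. By (ii) and Step 1, the block $X_2(t)$ eventually has full column rank, so $q-\ell\le m$.

*Step 3: a valid certificate exists.* Take $\ell=k$. Condition (i) holds for large $N$ by (S). For (ii), it suffices to find $M$ with the following property. For every $j>0$ and every $i\le m$, some experiment has
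$$\|v-ju_i\|\le1,\qquad\limsup\|\hat\psi\|\le M.$$
These experiments give $\limsup\|X-jU\|\le\sqrt m(M+1)$, so (ii) holds once $j$ and $N$ are large.

In case a), apply Lemma 2 with $\psi=0$ and $D=\mathbb Q^q$. Any rational $v$ sufficiently close to $ju_i$ satisfies $\limsup|w^\top v|<1/M$, so the lemma supplies the experiment.

In case b), take any rational $v$ with $\|v-ju_i\|\le1$. The set $v+\mathcal W^\perp$ meets the closed unit ball. Hence $\lim\hat\psi$ lies in the set $\{J\le\max_{\|\theta\|\le1}J(\theta)\}$, which is bounded and independent of $j$.

*Step 4: the identifier.* We use identification by enumeration [12]. List all certificates in an order that does not depend on $w$. At time $i$, output the degree of the first certificate that has not been violated on $[0,i]$. One exists, because a certificate with $N>i$ cannot yet be violated.

By causality, the output depends only on $w|_{[0,i)}$. The finitely many certificates preceding the first valid one are all eventually violated. From then on, the output is $q_{\rm pe}$. ∎

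Thus every law that is robust and regulating on $\mathcal F$ contains enough information to recover the PE subspace, whether or not it was designed to do so.

**Corollary 1.** *For every $q\ge1$, statements a)–c) of Theorem 4 fail on the family of all regressors satisfying Assumption 1.*

*Proof.* Suppose an identifier exists, and fix a unit vector $u$. Starting from $i_0=0$, set $w=u/j$ on $[i_{j-1},i_j)$, with $i_j$ chosen as follows. If $w$ remained equal to $u/j$ forever, it would satisfy Assumption 1 with degree one. So the identifier outputs $1$ at some integer time $i_j>i_{j-1}$.

The completed regressor vanishes, so it satisfies Assumption 1 with degree zero. Yet the identifier outputs $1$ infinitely often. ∎

Some further knowledge of the regressor is therefore unavoidable. A known lower bound on the excitation, as in [7], makes the degree identifiable. By Lemma 3, so does $L_2$-regularity, which involves no numerical bound and which Theorem 1 shows to be necessary whenever robustness and $L_2$ regulation are both required.

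## VII. Conclusion

For bounded, uniformly piecewise continuous regressors, robustness is compatible with $L_2$ regulation exactly when the regressor is $L_2$-regular. Under Assumption 1, a single self-tuning law attains this limit, while the gradient law requires $L_1$-regularity. Under the same assumption, robust asymptotic regulation and load balancing with a smooth strongly convex cost are solvable on a family exactly when its degree of PE is identifiable.

These results treat the regressor as a given, noise-free signal. Loops in which the noise alters the regressor are not covered, and an exact test for the gradient law without Assumption 1 is left open.
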